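\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{A Short Proof of the Optimality of Track-and-Stop\\ with a Known Number of Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truong showed that a tie-aware Track-and-Stop strategy finds an optimal arm with asymptotically minimal sample complexity when the number of optimal arms is known. We give a short proof of this theorem for one-parameter exponential families and both tracking rules. The likelihood-ratio statistic is never computed. It is bounded below by a continuous function, and one pathwise bound on the stopping time then gives both the almost-sure result and the result in expectation. We also correct a finite-confidence factor in the matching lower bound. The original argument assumes that the tracked weights are continuous, which fails for exact maximizers at a tie. We prove the theorem for exact maximizers as well.
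\end{abstract}
\begin{IEEEkeywords}
Multi-Armed Bandits, Best-Arm Identification, Track-and-Stop, Tied Arms.
\end{IEEEkeywords}

\section{Introduction}
In fixed-confidence best-arm identification, a learner samples $K$ unknown distributions until it can name one of largest mean with error probability at most $\delta$. If the best arm is unique, the Track-and-Stop strategy of Garivier and Kaufmann \cite{GK} does so with asymptotically minimal expected sample size.

Truong \cite{Truong} treated instances $\mu$ with exactly $M$ optimal arms, where $M$ is known. The main theorem of that paper says that Track-and-Stop with a tie-aware stopping time $\tau_\delta$ satisfies
\[
\limsup_{\delta\to0}\frac{\bbE_\mu[\tau_\delta]}{\log(1/\delta)}\le T^*(\mu)
\]
\cite[Theorem 9]{Truong}. It comes with an almost-sure version and a matching lower bound \cite[Theorems 8 and 5]{Truong}. This paper gives a simpler proof.

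\subsection{Motivation}
The proof in \cite{Truong} solves two constrained optimization problems by case analyses of the Karush--Kuhn--Tucker (KKT) conditions. The resulting formula for the stopping statistic holds under a side condition, which must be checked along the trajectory. The two upper bounds are then proved separately, using an estimate of the Lambert function and the concentration and tracking lemmas of \cite{GK}. We avoid most of this work, because only the continuity, concavity and homogeneity of one function are needed.

A second reason to revisit the proof is that the optimal weights are not unique when $M\ge2$. The argument in \cite{Truong} treats them as a continuous function of the means. A continuous choice exists, but exact maximization at the empirical means does not provide one. The algorithm therefore has two readings, and we cover both.

\subsection{Related Work}
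The tracking rules come from \cite{GK}. Our Lemma~\ref{lem:track} is a version of \cite[Lemmas 7 and 8]{GK}, and Section~\ref{sec:threshold} is the coding argument of \cite{GK,Truong} in martingale form.

Degenne and Koolen \cite{DK} studied set-valued optimal weights through versions of Berge's maximum theorem. They observed that convexity of the optimal set suffices for C-Tracking, and we use this idea. They also showed that D-Tracking can leave the convex hull of its targets \cite[Remark 8]{DK}. Poiani, Bernasconi and Celli \cite{PBC} gave finite-confidence bounds for C-Tracking with sub-Gaussian arms and bounded means. Neither analysis covers D-Tracking. We take the idea of bounding the stopping time through an integrable settling time from Qin, Klabjan and Russo \cite[Theorem 3]{QKR}; see also \cite{QY}.

Appendix~\ref{app:exact} uses the known fact that greedy sampling is governed by the running minima of the sample means \cite{LFH,HR}; see \cite{ZLW} for tied arms. It also uses a classical type of estimate for random walks with small drift (cf.\ \cite{Klass}), which we derive from Lindley's equation \cite{Lindley}.

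\subsection{Contributions}
\begin{itemize}
\item \textbf{No KKT Analysis:} Clipping the alternative means to an interval (Lemma~\ref{lem:g}) replaces both KKT computations and the side condition. It does not need the divergence to be convex in its second argument.
\item \textbf{One Bound for Both Theorems:} Lemma~\ref{lem:main} bounds $\tau_\delta$ pathwise, for all $\delta$ at once. With Lemmas~\ref{lem:g} and~\ref{lem:track}, it is a complete proof of the upper bounds in the setting of the original argument, and it imports no bandit result. It also covers C-Tracking with exact maximizers.
\item \textbf{Two Repairs:} We prove the lower bound for strategies that are correct only on instances with $M$ optimal arms. The appendices treat D-Tracking with exact maximizers, a case to which the original argument does not apply.
\end{itemize}

\subsection{Notations}
Logarithms are natural, $[M]=\{1,\dots,M\}$, and $\Sigma_K$ is the probability simplex in $\mathbb R^K$. The Bernoulli relative entropy is $\kl$. Both $\|\cdot\|$ and $\dist$ refer to the maximum norm. For $w\in\mathbb R_+^K$ we put $w_0=w_1+\dots+w_M$. We shall use the elementary implication
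\begin{equation}\label{eq:sum}
\sum_{k=1}^K x_k=\sum_{k=1}^K y_k\ \text{ and }\ x_k\le y_k+c\ \text{ for all }k
\quad\Longrightarrow\quad \|x-y\|\le Kc .
\end{equation}

\section{One-Parameter Exponential Family}
Rewards have non-degenerate densities $h(z)\exp(\theta z-A(\theta))$, with $\theta$ in an open interval. The means $\dot A(\theta)$ form an open interval $\Theta$. We write $\theta(x)$ for the parameter with mean $x$, so that $\dot\theta>0$. The divergence between the laws with means $x$ and $y$ is the continuous function
\[
d(x,y)=A(\theta(y))-A(\theta(x))-(\theta(y)-\theta(x))x,
\]
and
\begin{equation}\label{eq:deriv}
\partial_y d(x,y)=\dot\theta(y)(y-x),\qquad \partial_x d(x,y)=\theta(x)-\theta(y).
\end{equation}
Thus $d(x,y)$ decreases as $y$ moves towards $x$. For $p,q\ge0$ not both zero, the unique minimizer of $y\mapsto p\,d(x,y)+q\,d(x',y)$ is the weighted mean $(px+qx')/(p+q)$.

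If $n$ observations have average $x\in\Theta$, their log-likelihood at $y$ is its maximum minus $n\,d(x,y)$. Every law in the family has a finite moment generating function near zero, so Chernoff's bound applies.

\section{Problem Setup}
Fix $1\le M<K$, and let $\mathcal S\subset\Theta^K$ be the set of mean vectors with exactly $M$ maximal coordinates. We label the true instance so that
\[
\mu^\star=\mu_1=\dots=\mu_M>\mu_{M+1}\ge\dots\ge\mu_K .
\]
The $n$th draw of arm $k$ returns $X_{k,n}$. These variables are independent, and $\bar X_k(n)$ is the average of $X_{k,1},\dots,X_{k,n}$. The arm drawn in round $t$ is $A_t$. After $t$ rounds, arm $k$ has been drawn $N_k(t)$ times and has empirical mean $\hat\mu_k(t)=\bar X_k(N_k(t))$. The history, including any independent randomization, generates $\mathcal F_t$.

\paragraph{Fixed-Confidence Guarantee}
A strategy stops at a stopping time $\tau$ and recommends an arm $\hat a$. It is $\delta$-PAC on a class of instances if $\bbP_\lambda(\tau<\infty,\ \hat a\text{ is optimal for }\lambda)\ge1-\delta$ for every $\lambda$ in that class.

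\paragraph{Sample Complexity}
The cost of a strategy is $\bbE_\mu[\tau]$. The tracking rules below do not depend on $\delta$. We let them run forever, so that all the stopping times $\tau_\delta$ are defined on one trajectory.

\section{General Lower Bound}
\begin{definition}
Let
\[
\mathcal O=\Big\{\nu\in\Theta^K:\min_{i\le M}\nu_i>\max_{a>M}\nu_a\Big\},\qquad
\Lambda=\Big\{\lambda\in\Theta^K:\max_{a>M}\lambda_a\ge\max_{i\le M}\lambda_i\Big\}.
\]
For $\nu\in\mathcal O$ and $w\in\mathbb R_+^K$, set
\[
g(\nu,w)=\inf_{\lambda\in\Lambda}\sum_{k=1}^K w_k\,d(\nu_k,\lambda_k),\qquad
T^*(\mu)^{-1}=\max_{w\in\Sigma_K}g(\mu,w).
\]
The set of maximizers in the last expression is denoted by $\mathcal W$.
\end{definition}

\begin{lemma}\label{lem:g}
The function $g$ is continuous, and it is positive when all $w_k>0$. In $w$ it is concave, nondecreasing and positively homogeneous. In particular, $\mathcal W$ is nonempty, compact and convex. Moreover,
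\begin{equation}\label{eq:closed}
g(\mu,w)=\min_{a>M}f_a(w),\qquad
f_a(w):=\min_{x\in[\mu_a,\mu^\star]}\big\{w_0\,d(\mu^\star,x)+w_a\,d(\mu_a,x)\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $J\subset\Theta$ be a compact interval and let $\nu\in J^K$. Clip each $\lambda_k$ to $J$, that is, replace it by the nearest point of $J$. This keeps $\lambda$ in $\Lambda$ and increases no $d(\nu_k,\lambda_k)$. So for $\nu\in J^K$, $g$ is the minimum of a continuous function over the fixed compact set $\Lambda\cap J^K$. This gives continuity, and also positivity because $\nu\notin\Lambda$. The properties in $w$ hold for any infimum of nonnegative linear forms.

For \eqref{eq:closed}, take $\lambda\in\Lambda$ and $a>M$ with $\lambda_a\ge\max_{i\le M}\lambda_i$. Drop the terms outside $[M]\cup\{a\}$, clip to $[\mu_a,\mu^\star]$, and raise $\lambda_1,\dots,\lambda_M$ to the clipped value $x$ of $\lambda_a$. No step increases the cost, which proves ``$\ge$''. For ``$\le$'', give the arms in $[M]\cup\{a\}$ the mean $x$ and leave the other means unchanged.
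\end{proof}

Inserting the minimizer $x=(w_0\mu^\star+w_a\mu_a)/(w_0+w_a)$ in \eqref{eq:closed} gives the explicit formula for $T^*(\mu)$ in \cite[Theorem 5]{Truong}, which is the one used in the upper bounds there. It is the characteristic time in \cite{GK} of the bandit obtained by merging the optimal arms.

We use the change-of-measure inequality of \cite[Lemma 1]{KCG}: for $\lambda\in\Theta^K$, a bounded stopping time $\rho$ and $\mathcal E\in\mathcal F_\rho$,
\begin{equation}\label{eq:change}
\sum_{k=1}^K\bbE_\mu[N_k(\rho)]\,d(\mu_k,\lambda_k)\ge\kl\big(\bbP_\mu(\mathcal E),\bbP_\lambda(\mathcal E)\big).
\end{equation}

\begin{theorem}\label{thm:lower}
If $\delta<1/(M+1)$, every strategy that is $\delta$-PAC on $\mathcal S$ satisfies
\[
\bbE_\mu[\tau]\ge T^*(\mu)\kl(1-\delta,M\delta).
\]
Hence $\liminf_{\delta\to0}\bbE_\mu[\tau]/\log(1/\delta)\ge T^*(\mu)$. If the strategy is also $\delta$-PAC on instances with a unique optimal arm, then $\bbE_\mu[\tau]\ge T^*(\mu)\kl(1-\delta,\delta)$ for every $\delta<1/2$.
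\end{theorem}

\begin{remark}
The bound in \cite[Theorem 5]{Truong} has the factor $\kl(1-\delta,\delta)$. Correctness on $\mathcal S$ alone does not imply it: for $K=3$, $M=2$ and $\delta=1/3$, a uniform guess is $\delta$-PAC without any sample. The alternatives in \cite{Truong} are first required to lie in $\mathcal S$, which leaves none if $K<2M$, and this requirement is dropped when $T^*(\mu)$ is evaluated. Theorem~\ref{thm:lower} shows that the asymptotic conclusion is unaffected.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\bbE_\mu[\tau]<\infty$. Put $w=\bbE_\mu[N(\tau)]$, and let $(a,x)$ attain the minimum in \eqref{eq:closed}. We may assume $x\ge\mu_{M+1}$, since otherwise the pair $(M+1,\mu_{M+1})$ does at least as well. Take $y>x$ in $\Theta$. Let $\lambda$ equal $y$ on $[M]\cup\{a\}$ and agree with $\mu$ elsewhere. Then $\lambda$ has exactly $M+1$ optimal arms.

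For $i\le M$, lowering $\lambda_i$ slightly gives an instance of $\mathcal S$ in which $i$ is a wrong answer. Probabilities of events in $\mathcal F_n$ are continuous in the means, so $\bbP_\lambda(\tau\le n,\hat a=i)\le\delta$. The event $\mathcal E_n=\{\tau\le n,\ \hat a\in[M]\}$ therefore satisfies
\[
\bbP_\lambda(\mathcal E_n)\le M\delta<1-\delta\le\lim_{m\to\infty}\bbP_\mu(\mathcal E_m).
\]
Apply \eqref{eq:change} with $\rho=\tau\wedge n$. Letting $n\to\infty$ and then $y\downarrow x$ gives
\[
\kl(1-\delta,M\delta)\le g(\mu,w)\le\bbE_\mu[\tau]/T^*(\mu).
\]
For the last assertion, raise $\lambda_a$ slightly instead. This makes $a$ the unique optimal arm and gives $\bbP_\lambda(\mathcal E_n)\le\delta$.
\end{proof}

\section{The Track-and-Stop Strategy}
\subsection{Sampling Rule: Tracking the Optimal Set}
The strategy tracks $w(t)=w^*(\hat\mu(t))$, where the target $w^*$ is a measurable map into $\Sigma_K$. Only its values near $\mu$ matter, and $w(t)$ may be any point of $\Sigma_K$ when this expression is undefined. There are two ways to read the target of \cite{Truong}.
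\begin{itemize}
\item A \emph{continuous target} is continuous at $\mu$, with $w^*(\mu)\in\mathcal W$. This is the property used in the proof in \cite{Truong}.
\item An \emph{exact target} labels the $M$ largest coordinates of $\nu$ as $1,\dots,M$ and returns any maximizer of $g(\nu,\cdot)$ over $\Sigma_K$.
\end{itemize}
Remark~\ref{rem:targets} compares them. Both satisfy
\begin{equation}\label{eq:target}
\dist(w^*(\nu),\mathcal W)\to0\qquad\text{as }\nu\to\mu.
\end{equation}
For an exact target, this holds because $g$ is continuous, so every limit point of $w^*(\nu)$ maximizes $g(\mu,\cdot)$.

\emph{C-Tracking} takes a point $\tilde w(s)$ nearest to $w(s)$ in $\Sigma_K\cap[\eps_s,1]^K$, where $\eps_s=1/(2\sqrt{K^2+s})$. With $q(t)=\sum_{s=0}^{t-1}\tilde w(s)$, it draws
\[
A_{t+1}\in\arg\max_k\,\{q_k(t+1)-N_k(t)\}.
\]
\emph{D-Tracking} draws a least-sampled arm if $\min_kN_k(t)<\sqrt t-K/2$. We call such a draw forced. Otherwise it draws
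\[
A_{t+1}\in\arg\max_k\,\{t\,w_k(t)-N_k(t)\}.
\]

\begin{lemma}\label{lem:track}
Under either rule, $N_k(t)\ge\sqrt t-2K$ for all $k$ and $t$. Further, let $\mathcal V\subset\Sigma_K$ be a convex set in the case of C-Tracking, and a single point in the case of D-Tracking. If $\sigma$ is a positive integer and $\dist(w(s),\mathcal V)\le\eta$ for all $s\ge\sigma$, then
\[
\dist\Big(\frac{N(t)}t,\mathcal V\Big)\le K\Big(\eta+\frac{\sigma+\sqrt t+1}{t}\Big)\qquad\text{for all }t\ge1.
\]
\end{lemma}
\begin{proof}
\emph{C-Tracking.} The numbers $q_k(t+1)-N_k(t)$ sum to $1$, so the largest is positive. By induction, $N_k(t)\le q_k(t)+1$, and \eqref{eq:sum} gives $\|N(t)-q(t)\|\le K$. Comparison with an integral gives $\sqrt t-K\le\sum_{s<t}\eps_s\le\sqrt t$, and the first claim follows.

The point with coordinates $(1-K\eps_s)w_k(s)+\eps_s$ is a candidate for $\tilde w(s)$, so $\|\tilde w(s)-w(s)\|\le K\eps_s$. Hence $N(t)/t$ is within $K(\sqrt t+1)/t$ of $t^{-1}\sum_{s<t}w(s)$. By convexity, this average is within $\eta+\sigma/t$ of $\mathcal V$.

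\emph{D-Tracking.} Let $m=\min_kN_k(t)$. Whenever $(m+K/2)^2<s<t$, the draw $A_{s+1}$ is forced and goes to an arm with at most $m$ samples. There are at most $K(m+1)$ such draws. Thus
\[
t\le(m+K/2)^2+1+K(m+1)\le(m+2K)^2,
\]
which is the first claim.

The numbers $s\,w_k(s)-N_k(s)$ sum to zero. So $A_{s+1}=k$ implies $N_k(s)\le\sqrt s$ or $N_k(s)\le s\,w_k(s)$. Apply this to the last draw of $k$ up to time $t$, using $N_k(s)\le\sigma$ instead if $s<\sigma$. We obtain
\begin{equation}\label{eq:last}
N_k(t)\le\sigma+\sqrt t+1+t\sup_{s\ge\sigma}w_k(s).
\end{equation}
For $\mathcal V=\{v\}$ the supremum is at most $v_k+\eta$, and \eqref{eq:sum} finishes the proof.
\end{proof}

\subsection{Chernoff's Stopping Rule}
Let $p_{k,t}(x)$ be the likelihood, at mean $x$, of the rewards obtained from arm $k$ up to time $t$. For a set $B$ of $M$ arms and $a\notin B$, the statistic of \cite{Truong} is
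\[
Z_{a;B}(t)=\log
\frac{\sup\big\{\prod_{k\in B\cup\{a\}}p_{k,t}(\lambda_k):\lambda_a\le\min_{b\in B}\lambda_b\big\}}
{\sup\big\{\prod_{k\in B\cup\{a\}}p_{k,t}(\lambda_k):\lambda_a\ge\max_{b\in B}\lambda_b\big\}} .
\]
The test starts once every arm has been drawn, and stops at
\[
\tau_\delta=\inf\{t:Z(t)>\beta(t,\delta)\},\qquad
Z(t)=\max_{|B|=M}\min_{a\notin B}Z_{a;B}(t).
\]
The recommendation is a uniformly chosen member of a maximizing set $B$.

If $\hat\mu(t)\in\mathcal O$ and $B=[M]$, every numerator is attained at $\hat\mu(t)$. Hence
\begin{equation}\label{eq:Z}
Z(t)\ge\min_{a>M}Z_{a;[M]}(t)=g(\hat\mu(t),N(t))\qquad\text{whenever }\hat\mu(t)\in\mathcal O .
\end{equation}
The upper bounds use no other property of $Z(t)$.

\section{Choosing the Threshold}\label{sec:threshold}
As in \cite{Truong}, we take
\begin{equation}\label{eq:beta}
\beta(t,\delta)=\log\frac{Ct^\alpha}{\delta},\qquad
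\alpha=\frac{M+1}2,\qquad C=K^M\Big(\frac4{M+1}\Big)^{\alpha},
\end{equation}
and verify the error bound for Bernoulli rewards. The Krichevsky--Trofimov law is the mixture of Bernoulli product laws under the $\mathrm{Beta}(1/2,1/2)$ prior. The maximum likelihood of a binary string of length $n\ge1$ is at most $2\sqrt n$ times its probability under this law (\cite{WST}; see \cite[Lemma 11]{GK}). Let $\mathrm{kt}_{k,t}$ be that probability for the rewards of arm $k$.

For each $B\ne[M]$, fix $a\in[M]\setminus B$. Then $\mu$ is feasible in the denominator of $Z_{a;B}$. The inequality of arithmetic and geometric means gives
\[
e^{Z_{a;B}(t)}\le\Big(\frac{4t}{M+1}\Big)^{\alpha}Q_B(t),\qquad
Q_B(t):=\prod_{k\in B\cup\{a\}}\frac{\mathrm{kt}_{k,t}}{p_{k,t}(\mu_k)} .
\]
A wrong recommendation therefore requires $Q_B(t)>K^M/\delta$ for some $t$ and some $B\ne[M]$. Each $Q_B$ is a mixture of likelihood ratios, hence a nonnegative martingale of mean one. By Ville's maximal inequality, it ever exceeds $K^M/\delta$ with probability at most $\delta/K^M$. There are at most $K^M$ sets $B$, so $\bbP_\mu(\tau_\delta<\infty,\ \hat a\notin[M])\le\delta$.

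\section{Sample Complexity Analysis}
We return to a general exponential family. The results of this section hold for the threshold \eqref{eq:beta}, and equally for any other constants $C,\alpha>0$.

\begin{lemma}\label{lem:main}
Use C-Tracking with either kind of target, or D-Tracking with a continuous target. For each $\eps>0$ there are a constant $b$ and a random variable $\sigma$ with finite moments of all orders such that, almost surely, for all $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\tau_\delta\le\max\{b\sigma,t_\delta\},\qquad
t_\delta:=\big\lceil(T^*(\mu)+\eps)\log(1/\delta)\big\rceil .
\end{equation}
\end{lemma}
\begin{proof}
The continuous function $g$ equals $1/T^*(\mu)$ on the compact set $\{\mu\}\times\mathcal W$. So there are $\eta>0$ and a closed ball $\mathcal N\subset\mathcal O$, with centre $\mu$ and radius $\xi>0$, such that
\begin{equation}\label{eq:near}
g(\nu,w)\ge\frac1{T^*(\mu)+\eps}+\eta
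\qquad\text{if }\nu\in\mathcal N,\ w\in\Sigma_K,\ \dist(w,\mathcal W)\le2K\eta .
\end{equation}
Let $\mathcal V=\{w^*(\mu)\}$ for a continuous target and $\mathcal V=\mathcal W$ for an exact one. By continuity or by \eqref{eq:target}, we can shrink $\xi$ so that $\dist(w^*(\nu),\mathcal V)\le\eta$ on $\mathcal N$.

Let $n_0$ be the least positive integer such that $|\bar X_k(n)-\mu_k|\le\xi$ for all $k$ and all $n\ge n_0$. Chernoff's bound gives $\bbP_\mu(n_0>m)\le2K\sum_{n\ge m}e^{-cn}$ for some $c>0$. Hence
\[
\sigma:=(n_0+2K)^2
\]
has finite moments of all orders. For $t\ge\sigma$, Lemma~\ref{lem:track} gives $N_k(t)\ge n_0$ for every $k$, so $\hat\mu(t)\in\mathcal N$ and $\dist(w(t),\mathcal V)\le\eta$.

Since $\sigma\ge1$, there is a deterministic integer $b\ge1$ such that $t\ge b\sigma$ implies
\[
\sigma+\sqrt t+1\le\eta t\qquad\text{and}\qquad\log(Ct^\alpha)<\eta t .
\]
Let $t\ge\max\{b\sigma,t_\delta\}$. Lemma~\ref{lem:track} gives
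\begin{equation}\label{eq:close}
\dist(N(t)/t,\mathcal W)\le2K\eta .
\end{equation}
By \eqref{eq:Z}, homogeneity and \eqref{eq:near},
\begin{equation}\label{eq:stop}
Z(t)\ge\frac{t}{T^*(\mu)+\eps}+\eta t>\log\frac1\delta+\log(Ct^\alpha)=\beta(t,\delta).
\end{equation}
Thus $\tau_\delta\le t$.
\end{proof}

\subsection{Almost-Sure Upper Bound}
\begin{theorem}\label{thm:as}
Let $\mu\in\mathcal S$. Use C-Tracking or D-Tracking, with a continuous or an exact target, and the threshold \eqref{eq:beta}. Then, almost surely,
\[
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le T^*(\mu).
\]
\end{theorem}
\begin{proof}
Divide \eqref{eq:main} by $\log(1/\delta)$. Let $\delta\to0$, and then let $\eps\to0$ along a sequence. D-Tracking with an exact target is treated in Appendix~\ref{app:exact}.
\end{proof}

Since $\tau_\delta$ is monotone in $\delta$, it is almost surely finite for every $\delta$. With Section~\ref{sec:threshold}, this shows that the strategy is $\delta$-PAC on $\mathcal S$ for Bernoulli rewards.

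\subsection{Asymptotic Optimality in Expectation}
\begin{theorem}\label{thm:mean}
Under the hypotheses of Theorem~\ref{thm:as},
\[
\limsup_{\delta\to0}\frac{\bbE_\mu[\tau_\delta]}{\log(1/\delta)}\le T^*(\mu).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:main}, $\bbE_\mu[\tau_\delta]\le t_\delta+b\,\bbE_\mu[\sigma]$. Divide by $\log(1/\delta)$, and let $\delta\to0$ and then $\eps\to0$. D-Tracking with an exact target is treated in Appendix~\ref{app:exact}.
\end{proof}

\section{Conclusion}
The optimality of tie-aware Track-and-Stop rests on three facts. The stopping statistic dominates a continuous homogeneous function, tracking keeps the sampling proportions near the maximizers of that function, and the sample means settle after an integrable time. The constant $T^*(\mu)$ is that of the bandit with the optimal arms merged. Our bounds are asymptotic, and it would be useful to have explicit lower-order terms for D-Tracking at a tie.

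\appendices
\section{Structure of the Optimal Weights}\label{app:weights}
Part (a) below is the uniqueness statement of \cite[Theorem 5]{GK} for the merged bandit. We give a direct proof.

\begin{lemma}\label{lem:weights}
(a) The vector $(w_0,w_{M+1},\dots,w_K)$ is the same for all $w\in\mathcal W$.

(b) Let $\nu\in\mathcal O$, and let $w$ maximize $g(\nu,\cdot)$ over $\Sigma_K$. If $i\le M$ and $w_i>0$, then $\nu_i=\max_k\nu_k$.
\end{lemma}
\begin{proof}
Every maximizer has $w_0>0$ and $w_a>0$ for all $a>M$, since otherwise $g$ vanishes.

(a) On $\mathcal W$ we have $f_a=1/T^*(\mu)$ for every $a>M$. Otherwise we could lower $w_a$ slightly without changing $g$, and then increase $g$ by rescaling. For $w,w'\in\mathcal W$ the midpoint is also in $\mathcal W$, so $f_a(w+w')=f_a(w)+f_a(w')$. The minimizer $x$ for $w+w'$ in \eqref{eq:closed} is therefore a minimizer for both $w$ and $w'$. Since minimizers are weighted means, $w_a/w_0=w'_a/w'_0$ for all $a>M$. Normalization proves (a).

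(b) Let $\nu_\ell=\max_k\nu_k$, and form $w'$ by moving all the weight of $[M]$ to arm $\ell$. Clipping as in Lemma~\ref{lem:g} gives
\[
g(\nu,w')\ge w_0\,d(\nu_\ell,x)+w_a\,d(\nu_a,x)
\]
for some $a>M$, where $x=(w_0\nu_\ell+w_a\nu_a)/(w_0+w_a)<\nu_\ell$. Define $\lambda\in\Lambda$ by $\lambda_a=x$, by $\lambda_i=\min\{\nu_i,x\}$ for $i\le M$, and by $\lambda_k=\nu_k$ elsewhere. By \eqref{eq:deriv}, $d(\nu_i,\lambda_i)\le d(\nu_\ell,x)$ for $i\le M$, strictly if $\nu_i<\nu_\ell$. Positive weight on such an arm would give $g(\nu,w)<g(\nu,w')$.
\end{proof}

\begin{remark}\label{rem:targets}
By (b), an exact target is discontinuous at $\mu$ when $M\ge2$. To obtain a continuous target, replace the $M$ largest coordinates of $\nu$ by their average, and take a maximizer that weights these arms equally. As $\nu\to\mu$, every limit point of this target lies in $\mathcal W$ and has equal weights on $[M]$. By (a), there is only one such point.
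\end{remark}

\section{D-Tracking with an Exact Target}\label{app:exact}
If $M=1$, an exact target is continuous by \eqref{eq:target} and Lemma~\ref{lem:weights}(a). So let $M\ge2$. We show that two optimal arms rarely both receive a fixed fraction of the draws.

\begin{lemma}\label{lem:walk}
Let $Y,Y_1,Y_2,\dots$ be i.i.d., centred and non-degenerate, with a finite moment generating function near zero. There is a constant $c$ such that, for all $\gamma>0$ and $x\ge0$, the variable $D=\sup_{n\ge0}\sum_{m=1}^n(Y_m-\gamma)$ satisfies $\bbP(D\le x)\le c\gamma(1+x)$.
\end{lemma}
\begin{proof}
Chernoff's bound gives $\bbE[D]<\infty$. Splitting off the first step shows that $D$ has the law of $(D+Y-\gamma)^+$. Taking means gives $\bbE[(D+Y-\gamma)^-]=\gamma$. Fix $h>0$ with $\bbP(Y\le-2h)>0$. Then
\[
h\,\bbP(Y\le-2h)\,\bbP(D\le h)\le\gamma .
\]
Restarting the walk when it first enters $[jh,\infty)$ gives $\bbP(jh\le D\le(j+1)h)\le\bbP(D\le h)$. Sum over the integers $0\le j\le x/h$.
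\end{proof}

Fix $\eps>0$, and construct $\eta,\mathcal N,\sigma,b,t_\delta$ as in the proof of Lemma~\ref{lem:main}, with $\mathcal V=\mathcal W$. Let $R(t)$ be the second largest of $N_1(t),\dots,N_M(t)$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $t$, on $\delta$, or on the stopping time $\rho$ below.

\emph{Step 1: A condition for stopping.} We claim that
\begin{equation}\label{eq:cond}
t\ge\max\{b\sigma,t_\delta\}\ \text{ and }\ R(t)\le2\eta t
\quad\Longrightarrow\quad\tau_\delta\le t .
\end{equation}
By \eqref{eq:closed}, some $v\in\mathcal W$ puts all the weight of $[M]$ on a most-sampled optimal arm at time $t$. For that arm and for all $k>M$, Lemma~\ref{lem:weights}(a) gives $\sup_{s\ge\sigma}w_k(s)\le v_k+\eta$. Hence $N_k(t)/t\le v_k+2\eta$ by \eqref{eq:last}. The other optimal arms satisfy this inequality by the assumption on $R(t)$. Now \eqref{eq:sum} gives \eqref{eq:close}, and \eqref{eq:stop} follows.

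\emph{Step 2: Two heavily sampled optimal arms.} Let $\mathcal H_t$ be the event that
\[
\sigma\le t^{0.01}\qquad\text{and}\qquad
|\bar X_k(n)-\mu^\star|\le t^{0.01}n^{-0.49}\quad\text{for all }k\le M,\ n\ge1 .
\]
Apply Chernoff's bound with parameter $\pm c/\sqrt n$, for a small $c>0$. The inequality for $(k,n)$ fails with probability $O(\exp(-c(tn)^{0.01}))$. Since $\sigma$ has all moments, $\sum_t\bbP_\mu(\mathcal H_t^c)<\infty$.

Put $\mathcal B_t=\mathcal H_t\cap\{R(t)\ge\eta t\}$. We claim that every stopping time $\rho$, possibly infinite, satisfies
\begin{equation}\label{eq:two}
\bbP_\mu(\mathcal B_t,\ \rho>t)\lesssim t^{-0.93}\,\bbE_\mu\big[(\rho\wedge t)^{0.77}\big].
\end{equation}
On $\mathcal B_t$, take two optimal arms $i,j$ with at least $\eta t$ samples each. Both empirical means at time $t$ are at least $\mu^\star-\gamma$, where $\gamma=t^{0.01}(\eta t)^{-0.49}$. Let $s\in[1,t]$ be the last time with
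\[
\min\{N_i(s),N_j(s)\}\le\sqrt s+t^{0.01}+1 .
\]
For $s\le r<t$, both counts at time $r$ exceed $\sqrt r+t^{0.01}$. Hence $r\ge\sigma$, and a draw $A_{r+1}=k\in\{i,j\}$ is not forced. It requires $r\,w_k(r)\ge N_k(r)>0$, so $k$ has the largest empirical mean by Lemma~\ref{lem:weights}(b). Thus $\min\{\hat\mu_i,\hat\mu_j\}$ is nonincreasing on $[s,t]$. Using $\mathcal H_t$ for $n\ge N_k(t)$, we obtain
\begin{equation}\label{eq:stay}
\bar X_k(n)\ge\mu^\star-\gamma\qquad\text{for }k\in\{i,j\}\text{ and all }n\ge N_k(s).
\end{equation}

Let $u$ be the power of two with $u\le s<2u$, and order the pair so that $N_j(s)\le N_i(s)$. Put $n_i=2u$ and $n_j=\lfloor4t^{0.01}\sqrt u\rfloor$. Then $N_k(u)\le N_k(s)\le n_k\le4t$ for $k\in\{i,j\}$. By \eqref{eq:stay} and $\mathcal H_t$,
\begin{equation}\label{eq:tail}
\sup_{n\ge n_k}\sum_{m=n_k+1}^{n}(\mu^\star-X_{k,m}-\gamma)\le t^{0.01}n_k^{0.51}+\gamma n_k,\qquad k\in\{i,j\}.
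\end{equation}
The right side is $O(t^{0.01}n_k^{0.51})$, because $n_k\le4t$.

Now regard $(i,j,u)$ as fixed. The event $\{\rho>u,\ N_i(u)\le n_i,\ N_j(u)\le n_j\}$ does not depend on the rewards appearing in \eqref{eq:tail}. This event and the two events \eqref{eq:tail} are therefore independent. By Lemma~\ref{lem:walk}, their intersection has probability
\[
\lesssim\bbP_\mu(\rho>u)\,\gamma^2\,t^{0.02}(n_in_j)^{0.51}
\lesssim t^{-0.93}u^{0.77}\,\bbP_\mu(\rho>u).
\]
Summing over the pairs $(i,j)$ and the powers of two $u\le t$ proves \eqref{eq:two}.

\emph{Step 3: Proof of Theorem~\ref{thm:as}.} With $\rho=\infty$, \eqref{eq:two} gives $\bbP_\mu(\mathcal B_t)\lesssim t^{-0.16}$. By the Borel--Cantelli lemma, almost surely $R(2^m)<\eta2^m$ for all large $m$. Since $R$ is nondecreasing, $R(t)\le2\eta t$ for all large $t$. By \eqref{eq:cond}, $\tau_\delta\le t_\delta$ for all small $\delta$. Let $\eps\to0$ along a sequence.

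\emph{Step 4: Proof of Theorem~\ref{thm:mean}.} Let $L=\log(1/\delta)$ be large, and put $\rho=\tau_\delta\wedge\lceil L^3\rceil$. For $t\ge\sigma$, \eqref{eq:Z} and Lemma~\ref{lem:track} give
\[
Z(t)\ge(\sqrt t-2K)\min_{\nu\in\mathcal N}g(\nu,(1,\dots,1)).
\]
The minimum is positive, so this exceeds $\beta(t,\delta)$ if also $t\ge L^3$. Thus $\tau_\delta\le\max\{\sigma,\lceil L^3\rceil\}$, and hence $\tau_\delta\le\rho+\sigma$.

For $t\ge t_\delta$, the event $\mathcal H_t$ implies $t\ge b\sigma$, because $L$ is large. So $\mathcal H_t\cap\{\rho>t\}\subset\mathcal B_t$ by \eqref{eq:cond}. Sum \eqref{eq:two} over $t_\delta\le t<\lceil L^3\rceil$ and apply Jensen's inequality:
\[
\bbE_\mu[\rho]\le t_\delta+\sum_{t\ge1}\bbP_\mu(\mathcal H_t^c)+O\big(L^{0.21}(\bbE_\mu[\rho])^{0.77}\big).
\]
Put $y=\bbE_\mu[\rho]/L$. Since $y^{0.77}\le1+y$, we get
\[
y\le T^*(\mu)+\eps+O(L^{-0.02})(1+y).
\]
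Hence $\limsup_{\delta\to0}y\le T^*(\mu)+\eps$. As $\bbE_\mu[\sigma]<\infty$ and $\eps$ is arbitrary, the theorem follows. \hfill$\square$

\end{document}
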